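\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}[2]{\mathrm{KL}\left(#1\,\|\,#2\right)}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\title{A First-Order Barrier for the KL Convergence of Diffusion Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $K$ score evaluations in dimension $d$, a first-order diffusion sampler has KL error $\tilde O(d/K)$ under minimal assumptions. Higher orders in $K$ have been proved under the same assumptions, but they take effect only when $K$ exceeds a power of $d$. We show that no sampler improves on the first-order rate by more than logarithmic factors until $K$ is about $\sqrt d$, even if the score estimate is accurate at every point and every noise level. Suppose each coordinate of the denoiser is available to within $\eps$ everywhere, and the sampler makes $K$ rounds of $Q$ arbitrary queries. Put $\ell=\log(eKQ/\eps)$. If $K\lesssim\sqrt{d/\ell^3}$, then for some data distribution on $\{\pm1\}^d$ the KL error is $\Omega(d/(K\ell^2))$ in both directions. Earlier lower bounds for general samplers gave constant error and relied on score estimates that can be far from the truth at atypical points. Together with known upper bounds, our result determines the minimax KL error up to logarithms. It is $d/K$ until $K\approx\sqrt d$, where it drops from about $\sqrt d$ to nearly zero.
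\end{abstract}

\section{Introduction}

A diffusion model \cite{ho,song} produces a sample by repeatedly evaluating a learned score function, and its cost is measured by the number $K$ of evaluations. Much of the theory studies how the error decays with $K$ under \emph{minimal assumptions}: the data have a finite second moment and the score estimate is accurate in $L^2$. Benton et al.\ \cite{benton} bounded the discretization error by $\tilde O(d/K)$ in KL divergence. Jain and Zhang \cite{jz} obtained $\tilde O(d^2/K^2)$ by following a Probability Flow ODE step with a noising step, and asked whether the dependence on the step size can be improved further. Later work gave $\tilde O(d^4/K^4)$ \cite{jy}, high accuracy after $\tilde O(d)$ evaluations \cite{ccdr}, and high accuracy after $\tilde O(\sqrt d)$ evaluations \cite{settling,wz}.

None of these improvements applies when $K\ll\sqrt d$. This is the regime in which diffusion models are usually run, with a few dozen steps in very high dimension, and it is the regime for which high-order solvers \cite{dpm} were designed. One would like a bound such as $d/K^2$ there, so that the error per coordinate is of second order regardless of the dimension. The known lower bounds for general samplers \cite{xp,kw} allow this, since they only show that the error is not small. This leaves the following question:

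\begin{quote}
\emph{With fewer than $\sqrt d$ steps and a very accurate score, can any sampler converge in KL faster than the first-order rate $d/K$?}
\end{quote}

We prove that the answer is no, up to logarithmic factors. The lower bound covers every algorithm that accesses the data through the score, including ODE steps followed by noising, multistep and Runge--Kutta methods, adaptive time grids, rejection steps and parallel iterations. It holds for an estimate that is uniformly close to the true score, so it is not caused by poor estimation away from the data. It also holds for all $K$ up to $\sqrt d/\mathrm{polylog}(d)$, which is the largest possible range.

The hard distribution is built from cliques of a random graph. A typical data point contains a clique of size about $K$ for every $K^2$ coordinates, ignoring logarithms. We show that one round of score queries enlarges the cliques known to the sampler by only logarithmically many vertices, and that each further vertex costs a constant factor in probability. This gives a loss of $K$ nats per $K^2$ coordinates.

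\subsection{Related Work}

We group earlier results by the side of the bound that they address.

\paragraph{Upper bounds.} Polynomial guarantees under weak assumptions go back to \cite{easy,cll}. Linear dependence on $d$ was obtained for KL in \cite{benton}, and the rate $\tilde O(d/K)$ for TV in \cite{ly}. The higher-order KL bounds of \cite{jz,jy} require $K\gtrsim d$. The samplers of \cite{settling,wz} reach small error with $\tilde O(\sqrt d)$ evaluations of a sufficiently accurate score. The upper bounds used in this paper are known, and our contribution is the matching lower bound.

\paragraph{Lower bounds.} Jiao, Zhou and Li \cite{jzl} proved a KL lower bound of order $d/K^2$ for DDPM on Gaussian data. For arbitrary algorithms, Xun and Price \cite{xp} showed that constant TV error requires $\tilde\Omega(\sqrt d)$ queries under $L^p$ accuracy, and $\Omega(d^{1/4})$ queries when the score error is subexponential. The trade-off with the size of the $L^2$ error was determined in \cite{settling,wz}. Kou and Wang \cite{kw}, building on \cite{kuw,agr}, proved that $\tilde\Omega(d^{1/3})$ parallel rounds are needed for smooth, near-isotropic targets under mean-square accuracy. These query bounds locate the budget at which the error can become small. They do not determine the error below that budget.

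\paragraph{Ideas used from earlier work.} Hiding the data in a random codebook comes from \cite{xp}. Spreading mass over codebooks of many sizes appears in \cite{wz,settling}. Finding cliques of a random graph in few rounds of edge queries was studied in \cite{feige}. Our last step is a product theorem for decision trees of the kind proved in \cite{nrs}. The new ingredients are the clique distribution, the simulation of its score by random sub-cliques, and the bound on how fast these sub-cliques grow.

\section{Preliminaries and Setup}

We describe the forward process, the class of samplers and the assumptions.

\paragraph{Forward process and score.} As in \cite{jz}, let $p_t$ be the law of the OU process
\[
x(t)=e^{-t}y+\sqrt{1-e^{-2t}}\,\eta,\qquad y\sim p_{data},\quad \eta\sim\mathcal N(0,I_d).
\]
The target is the early-stopped law $p_\delta$, and $s(t,\cdot)=\nabla\log p_t$. Our data lie on the cube $\{\pm1\}^d$. For $\theta\in[-1,1]^d$, let $\nu_\theta$ be the product measure on the cube with mean $\theta$, and define the \emph{denoiser}
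\[
M(\theta)=\frac{\sum_y y\,p_{data}(y)\nu_\theta(y)}{\sum_y p_{data}(y)\nu_\theta(y)} .
\]
Since $\|y\|$ is constant on the cube, Tweedie's formula gives
\begin{equation}\label{eq:tweedie}
s(t,x)=\frac{1}{2\sinh t}\,M\!\left(\tanh\frac{x}{2\sinh t}\right)-\frac{x}{1-e^{-2t}},
\end{equation}
where $\tanh$ acts coordinatewise.

\paragraph{Samplers.} The sampler has access to a fixed function $\hat M:[-1,1]^d\to\mathbb R^d$, which defines a score estimate $\hat s$ through Eq.~\ref{eq:tweedie}. A \emph{$(K,Q)$-sampler} works in $K$ rounds. In each round it evaluates $\hat M$ at up to $Q$ points, chosen using its randomness and all earlier answers. It then outputs a point of $\mathbb R^d$, whose law we denote by $\hat p$. Its computation is unrestricted. Any algorithm that evaluates $\hat s$ at most $K$ times, at any points and times, is a $(K,1)$-sampler.

\paragraph{Assumptions.} A lower bound is stronger when the assumptions favor the sampler, so we assume much more than is customary.

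\begin{assumption}\label{as:score}
The estimate satisfies $\|\hat M(\theta)-M(\theta)\|_\infty\le\eps$ for every $\theta\in[-1,1]^d$.
\end{assumption}

\begin{assumption}\label{as:data}
The support of $p_{data}$ is $\{\pm1\}^d$.
\end{assumption}

\noindent
These give $\E\|y\|^2=d$ and $\|\hat s(t,x)-s(t,x)\|\le\eps\sqrt d/(2t)$ for all $t>0$ and all $x$. Hence the minimal assumptions of \cite{jz} hold on every time grid in $[\delta,\infty)$, with $\eps_{score}=\eps\sqrt d/(2\delta)$.

\subsection{Notations}
Logarithms are natural unless a base is shown, and $z_+=\max\{z,0\}$. We write $P\lesssim P'$ if $P$ is at most a constant times $P'$, and tildes hide logarithmic factors. The sign of a vector is taken coordinatewise, with $\mathrm{sign}(0)=1$.

\section{Main Results}

The benchmark is Algorithm~\ref{alg:euler}, the Euler discretization of the reverse process with the signal-to-noise ratio as time.

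\begin{algorithm}[H]
\caption{First-order sampler}\label{alg:euler}
\begin{algorithmic}[1]
\STATE Set $\Gamma=1/(e^{2\delta}-1)$, $h=\Gamma/K$ and $z_0=0$.
\FOR{$k=0,\dots,K-1$}
\STATE $z_{k+1}=z_k+h\,\hat M(\tanh z_k)+\sqrt h\,\eta_k$, with independent $\eta_k\sim\mathcal N(0,I_d)$
\ENDFOR
\STATE \textbf{Output} $e^{-\delta}z_K/\Gamma$
\end{algorithmic}
\end{algorithm}

\noindent
A standard argument, recalled in Lemma~\ref{lem:euler}, bounds its KL error by $\frac{\Gamma d}{2}\left(\frac1K+\eps^2\right)$. Our main theorem says that nothing does substantially better.

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,C_1>0$ such that the following holds. Let $K,Q\ge1$ be integers, let $\eps\in(0,1]$, put $\ell=\log(eKQ/\eps)$, and suppose $d\ge C_1K^2\ell^3$. For every $(K,Q)$-sampler there are $p_{data}$ and $\hat M$ satisfying Assumptions~\ref{as:score} and~\ref{as:data} such that, for all $\delta\in[0,1/3]$,
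\[
\min\left\{\KL{p_\delta}{\hat p},\ \KL{\hat p}{p_\delta}\right\}\ \ge\ \frac{c_1d}{K\ell^2}
\qquad\text{and}\qquad
1-\TV(p_\delta,\hat p)\ \le\ \frac12\exp\left(-\frac{c_1d}{K\ell^2}\right).
\]
\end{theorem}

\noindent
Section~\ref{sec:sketch} outlines the proof and Appendix~\ref{app:main} gives it in full. The factor $\ell$ does not involve $d$. For a sequential sampler, the error per coordinate is therefore at least $c_1/(K\log^2(eK/\eps))$ in all sufficiently high dimensions. Combining the theorem with known upper bounds gives the optimal error as a function of the budget.

\begin{corollary}\label{cor:minimax}
Fix $\delta\in(0,1/3]$ and $\beta\ge2$, and let $\eps=d^{-\beta}$. Let $\mathcal R(d,K)$ be the infimum over $(K,1)$-samplers of the worst-case value of $\KL{p_\delta}{\hat p}$ under Assumptions~\ref{as:score} and~\ref{as:data}. For large $d$, with all constants depending only on $\delta$ and $\beta$,
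\begin{align*}
\frac{d}{K\log^2d}\ \lesssim\ \mathcal R(d,K)\ &\lesssim\ \frac dK &&\text{if }\ 1\le K\le c_2\sqrt d/\log^{3/2}d,\\
\mathcal R(d,K)\ &\lesssim\ d^{-2} &&\text{if }\ K\ge C_2\sqrt d\,\log^{39}d .
\end{align*}
\end{corollary}

\noindent
The second line is due to \cite{wz}. The minimax error thus decays at first order until it is about $\sqrt d$, and then collapses while $K$ grows by a polylogarithmic factor. The lower bound carries over to the larger class given by the minimal assumptions, where it matches the $\tilde O(d/K)$ bound of \cite{benton}. We note three further consequences.

\paragraph{The price of higher order.} Suppose a guarantee $\tilde O(d^a/K^p)+O(d^{-2})$ with $p\ge1$ holds for all $K$. Taking $K$ at the end of the first range forces $a\ge(p+1)/2$. Conversely, Lemma~\ref{lem:euler} and the second line of the corollary give such a guarantee with $a=(p+1)/2$. For the order $p=2$ of \cite{jz}, the best possible bound over all samplers is thus $\tilde O(d^{3/2}/K^2)$, and $\tilde O(d/K^2)$ is impossible.

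\paragraph{Parallel queries.} If $Q$ and $1/\eps$ are polynomial in $d$, then $\ell=O(\log d)$, so parallel queries do not improve the rate. In particular, TV error $0.99$ requires $\tilde\Omega(\sqrt d)$ rounds. This raises the exponent $1/3$ of \cite{kw} for smooth targets to the optimal $1/2$.

\paragraph{Other forward processes.} If the coordinates of $y$ are corrupted independently in any way, the posterior is proportional to $p_{data}\nu_\theta$ for some $\theta\in[-1,1]^d$. The theorem therefore also covers masked and uniform discrete diffusion with $\eps$-accurate denoisers.

\section{Proof Sketch}\label{sec:sketch}

We first build a distribution in dimension $D\asymp K^2\ell^3$ on which every sampler succeeds with probability $e^{-\Omega(K\ell)}$. We then take independent copies.

\paragraph{The hard distribution.} Divide the $D$ coordinates into $m\asymp K\ell$ blocks. Each block has $J\asymp m\ell$ random codebooks of geometrically increasing sizes and equal total weights. Call the codewords vertices, and join vertices in different blocks independently with probability $q=e^{-\Theta(\ell)}$. A data point writes the codewords of a random clique into their blocks and fills the other blocks with random signs. Typically this clique has about $m/2$ vertices.

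\subsection{What a score query reveals}
A query $\theta$ gives each vertex $v$ a weight $u_v$, and the posterior is a mixture over cliques. Sort a clique by weight and cut it after the last position $j$ whose weight exceeds $q^j$. We call the first part its \emph{core} and the rest its \emph{tail}. Tail vertices are so light that the sum over tails is close to its expectation, simultaneously for all cores and queries (Lemma~\ref{lem:conc}). The denoiser can then be computed to within $\eps$ from polynomially many random cores (Lemma~\ref{lem:oracle}). We define $\hat M$ in this way and show the cores to the sampler. By Harris's inequality, what it has seen can only make unseen vertices and edges less likely.

\subsection{How fast the known cliques grow}
A core that adds $k$ new vertices to a known clique needs their log-weights to be within about $k\ell$ of a critical value, on average. The codebook sizes spread the log-weights over a range of length about $J$, whatever the query. The probability of such a core is therefore roughly $\binom mk(k\ell/J)^k=e^{-\Omega(k)}$.

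The main difficulty is that one query can spread the posterior over exponentially many known cliques, and one of them may have an unusually large extension. The size of the largest known clique does not control this effect. We use instead
\[
\Psi=\log_m\sum_{C\text{ known clique}}m^{|C|}.
\]
At most $m^k$ known cliques of a given size are within $k$ vertices of $\Psi$. A fractional moment bound with exponent $1-\Theta(1/(k\ell))$ shows that spreading over this many gains only a constant factor (Lemma~\ref{lem:draw}). It follows that $\Psi$ grows by $O(\ell)$ per round, with an exponential tail (Lemma~\ref{lem:round}).

\paragraph{Aggregation.} Failure probabilities of this kind multiply over independent copies, even though the sampler queries the copies jointly. With $\lfloor d/D\rfloor$ copies, the total exponent is of order $md/D\asymp d/(K\ell^2)$.

\section{Conclusion}
The first-order KL rate $d/K$ is optimal up to logarithms for every budget below $\sqrt d$, even with parallel queries and a uniformly accurate score. Any explanation of higher-order convergence in this regime must therefore use properties of the data beyond boundedness. Two questions remain. We do not know whether the factor $\ell^2$ can be removed for sequential samplers. Also, our bound weakens logarithmically as $\eps\to0$, so it does not cover samplers that read exact scores to infinite precision.

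\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsection{Constructing the hard distribution}

\paragraph{Parameters.} For a large absolute constant $C_0$, set
\begin{gather*}
b=\lceil C_0\ell\rceil,\qquad q=e^{-b},\qquad m=8Kb,\qquad J=300\,mb,\qquad L=24J,\\
D=mL,\qquad S=\lceil D^3/\eps^3\rceil,\qquad N=mKQS.
\end{gather*}
Then $D\asymp K^2b^3$ and $N\lesssim K^8Qb^{10}/\eps^3\le b^{10}e^{8b/C_0}$, with implied constants independent of $C_0$. Since $b\ge C_0$, we can choose $C_0$ so that
\begin{equation}\label{eq:N}
N\le e^{b/3}.
\end{equation}
We also take $C_0$ large enough that $b$ and $m$ exceed any absolute constant needed below.

\paragraph{The random graph.} Split $D$ coordinates into $m$ blocks of length $L$. A \emph{vertex} is a triple $v=(i_v,R_v,y_v)$ with block $i_v\in\{1,\dots,m\}$, rate $R_v\in\{J+1,\dots,2J\}$ and codeword $y_v\in\{\pm1\}^L$. Put
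\[
\pi_v=2^{R_v-L},\qquad w_v=2^{-R_v}/J .
\]
The graph consists of independent binary variables. Each vertex $v$ is \emph{present} with probability $\pi_v$. Each pair of vertices in different blocks, present or not, is \emph{joined} with probability $q$.

A \emph{configuration} is a set of vertices with at most one in each block. It is a \emph{clique} if its vertices are present and pairwise joined. The empty set is a clique. For a configuration $A$, let $\nu_\theta^A$ be the law obtained by drawing from $\nu_\theta$ and overwriting block $i_v$ by $y_v$ for each $v\in A$. Our distribution on $\{\pm1\}^D$ is
\begin{equation}\label{eq:mu}
\mu\ \propto\ \sum_{A\text{ clique}}q^{-\binom{|A|}2}\Big(\prod_{v\in A}w_v\Big)\,\nu_0^A .
\end{equation}
The empty clique gives $\mu$ full support. Until Section~\ref{sec:final}, $M$ and $p_\delta$ refer to $p_{data}=\mu$.

For $\theta\in[-1,1]^D$, let $\nu_{\theta,i}$ be the marginal of $\nu_\theta$ on block $i$. For a function $g$ on configurations, define
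\[
u_v=w_v2^L\nu_{\theta,i_v}(y_v),\qquad
\omega(A)=q^{-\binom{|A|}2}\prod_{v\in A}u_v,\qquad
Z_\theta(g)=\sum_{A\text{ clique}}\omega(A)g(A).
\]
We suppress the dependence of $u_v$ and $\omega$ on $\theta$. Multiplying the term $A$ of Eq.~\ref{eq:mu} by $2^D\nu_\theta(y)$ turns it into $\omega(A)\nu_\theta^A$. Hence, for each coordinate $c$,
\begin{equation}\label{eq:mean}
2+M_c(\theta)=\frac{Z_\theta(g_c)}{Z_\theta(1)},\qquad\text{where}\quad g_c(A)=2+\E_{y\sim\nu_\theta^A}[y_c]\in[1,3].
\end{equation}
The first lemma shows that no query can concentrate the weights near a given scale.

\begin{lemma}\label{lem:scale}
For every $\theta$, block $i$, $\tau>0$ and $\alpha\in(0,1]$,
\[
\sum_{v:\,i_v=i}\pi_vu_v=1,\qquad\qquad
\sum_{v:\,i_v=i,\ u_v>\tau}\pi_vu_v^{1-\alpha}\ \le\ \frac{2\tau^{-\alpha}}{\alpha J}.
\]
\end{lemma}
\begin{proof}
We have $\pi_vu_v=\nu_{\theta,i}(y_v)/J$, which gives the identity. For a fixed codeword, $u_v$ halves when $R_v$ increases by one. So the sum of $u_v^{-\alpha}$ over the rates with $u_v>\tau$ is at most $\tau^{-\alpha}/(1-2^{-\alpha})\le2\tau^{-\alpha}/\alpha$. Multiply by $\nu_{\theta,i}(y_v)/J$ and sum over codewords.
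\end{proof}

\subsection{Constructing the denoiser estimate}

\paragraph{Cores and tails.} Fix $\theta$ and order all vertices by decreasing $u_v$, breaking ties in a fixed way. A configuration $B$ is a \emph{core} if $u_v>q^{|B|}$ for all $v\in B$. A configuration $T=\{v_1,\dots,v_k\}$, listed in order, is a \emph{tail} of a configuration $B$ if it uses none of the blocks of $B$ and
\[
u_{v_i}\le q^{|B|+i}\qquad\text{for } i=1,\dots,k.
\]
The empty set is a core, and is a tail of every $B$. Define
\[
\zeta_B(g)=\sum_{T\text{ tail of }B}g(B\cup T)\prod_{v\in T}\pi_vu_v,\qquad\qquad \zeta_B=\zeta_B(1)\ge1 .
\]
These notions depend on $\theta$ but not on the graph.

\begin{lemma}\label{lem:split}
(a) Every configuration is, in exactly one way, the union of a core $B$ and a tail of $B$.
(b) If $T$ is a tail of $B$, then $\omega(B\cup T)\le q^{|T|}\omega(B)$.
(c) If $C\subseteq B$, then $\zeta_B\le\zeta_C$.
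\end{lemma}
\begin{proof}
(a) List the configuration in order. Let $j$ be the last position whose weight exceeds $q^j$, with $j=0$ if there is none. The first $j$ vertices form a core and the rest form a tail of it. In any such splitting, the core vertices are strictly heavier than the tail vertices, and the two definitions then force $|B|=j$.

(b) We have $\omega(B\cup T)=\omega(B)\prod_iu_{v_i}q^{-(|B|+i-1)}$, and each factor is at most $q$.

(c) Every tail of $B$ is a tail of $C$.
\end{proof}

\noindent
Let $I=\lceil4D4^D/\eps\rceil$, and let $\Theta=(I^{-1}\mathbb Z)^D\cap[-1,1]^D$. This grid contains $0$ and has at most $e^{3D^2/\eps}$ points. We now show that the tails can be replaced by their expectation.

\begin{lemma}\label{lem:conc}
With probability at least $3/4$, for all $\theta\in\Theta$ and all $g\in\{1,\,g_1,\dots,g_D,\,A\mapsto2^{-|A|}\}$,
\[
e^{-\eps/50}\ \le\ \frac{Z_\theta(g)}{\sum_{B}\omega(B)\zeta_B(g)}\ \le\ e^{\eps/50},
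\]
where the sum is over the cores that are cliques.
\end{lemma}
\begin{proof}
Each listed $g$ is positive and satisfies $g(A\cup\{v\})\le3g(A)$. Fix $\theta$, $g$, a core $B$ and a tail $T$ of $B$, and put $j=|B\cup T|$. Call $T'$ a \emph{continuation} of $T$ if its vertices all come after those of $T$ and $T\cup T'$ is a tail of $B$. Set
\[
H(T)=\sum_{T'\text{ continuation of }T}g(B\cup T\cup T')\prod_{v\in T'}\pi_vu_v .
\]
Then $H(\emptyset)=\zeta_B(g)$. With $v$ ranging over the one-vertex continuations of $T$,
\begin{equation}\label{eq:rec}
H(T)=g(B\cup T)+\sum_v\pi_vu_vH(T\cup\{v\}).
\end{equation}
A continuation of $T\cup\{v\}$ is also a continuation of $T$, because removing $v$ only relaxes the thresholds. Therefore $H(T\cup\{v\})\le3H(T)$.

Let $\xi_v$ indicate that $v$ is present and joined to all of $B\cup T$. These indicators are independent, with means $\pi_vq^j$. Since $u_v\le q^{j+1}$, the variables $\xi_vq^{-j}u_vH(T\cup\{v\})/H(T)$ lie in $[0,3q]$. By Eq.~\ref{eq:rec} their means sum to at most $1$, so their variances sum to at most $3q$. Put $\rho=\eps/(100m)$. Bernstein's inequality gives
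\begin{equation}\label{eq:step}
\Big|\,g(B\cup T)+\sum_v\xi_vq^{-j}u_vH(T\cup\{v\})-H(T)\Big|\le\rho H(T),
\end{equation}
except with probability $2e^{-\rho^2/(8q)}$. By Eq.~\ref{eq:N} we have $1/q\ge m^3S^3$, so this probability is at most $2e^{-5D^2/\eps}$. There are $(1+J2^L)^m\le4^D$ configurations, and hence at most $e^{4D^2/\eps}$ choices of $(\theta,g,B,T)$. So Eq.~\ref{eq:step} holds for all of them with probability at least $3/4$.

Now define recursively
\[
\hat H(T)=g(B\cup T)+\sum_v\xi_vq^{-j}u_v\hat H(T\cup\{v\}).
\]
Downward induction on $j$ using Eq.~\ref{eq:step} gives $(1-\rho)^{m-j}H(T)\le\hat H(T)\le(1+\rho)^{m-j}H(T)$. If $B$ is a clique, unrolling the recursion shows that $\omega(B)\hat H(\emptyset)$ is the sum of $\omega(A)g(A)$ over the cliques $A$ with core $B$. Summing over $B$ and using Lemma~\ref{lem:split}(a) finishes the proof.
\end{proof}

\paragraph{The estimate.} For $\theta\in\Theta$, define a distribution on the cores that are cliques by
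\[
P_\theta(B)=\frac{\omega(B)\zeta_B}{\bar Z_\theta},\qquad\qquad \bar Z_\theta=\sum_{B\text{ core and clique}}\omega(B)\zeta_B\ \ge\ 1.
\]
Given the graph, draw $S$ independent cores $B_1,\dots,B_S$ from $P_\theta$, independently for each $\theta\in\Theta$, and set
\[
\hat M_c(\theta)=\frac1S\sum_{r=1}^S\frac{\zeta_{B_r}(g_c)}{\zeta_{B_r}}-2 .
\]
Extend $\hat M$ to $[-1,1]^D$ by rounding the argument to a nearest grid point. An \emph{instance} consists of the graph and all these draws, so it fixes both $\mu$ and the function $\hat M$. Call an instance \emph{good} if the conclusion of Lemma~\ref{lem:conc} and Assumption~\ref{as:score} both hold.

At $\theta=0$ we have $u_v\le2^{-J}\le q^m$. The only core is then $\emptyset$, and every configuration is a tail of it. By Lemma~\ref{lem:scale},
\begin{equation}\label{eq:zero}
\zeta_\emptyset=2^m\quad\text{and}\quad\zeta_\emptyset\big(2^{-|\cdot|}\big)=(3/2)^m\qquad\text{at }\theta=0 .
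\end{equation}

\begin{lemma}\label{lem:oracle}
The instance is good with probability at least $1/2$.
\end{lemma}
\begin{proof}
Condition on a graph satisfying Lemma~\ref{lem:conc}. For $\theta\in\Theta$, Eq.~\ref{eq:mean} shows that the mean of $\hat M_c(\theta)$ is within $3(e^{\eps/25}-1)\le\eps/4$ of $M_c(\theta)$. The summands lie in $[1,3]$. By Hoeffding's inequality, $\hat M_c(\theta)$ is within $\eps/4$ of its mean except with probability $2e^{-S\eps^2/32}\le2e^{-D^3/(32\eps)}$. So with conditional probability at least $3/4$, the error is at most $\eps/2$ for all $c$ and all $\theta\in\Theta$.

It remains to control the rounding. The empty clique and Eq.~\ref{eq:zero} give $\mu(y)\ge2^{-D}/Z_0(1)\ge4^{-D}$, so $\sum_y\mu(y)\nu_\theta(y)\ge4^{-D}$ for every $\theta$. If $\|\theta-\theta'\|_\infty\le1/I$, then $\|\nu_\theta-\nu_{\theta'}\|_1\le D/I$. The two posteriors are then within $2\cdot4^DD/I\le\eps/2$ in $\ell_1$, and so $\|M(\theta)-M(\theta')\|_\infty\le\eps/2$.
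\end{proof}

\subsection{A test that the target passes}

Say that a vertex $v$ \emph{matches} $x\in\mathbb R^D$ if $y_v$ differs from block $i_v$ of $\mathrm{sign}(x)$ in at most $L/4$ places. Let $\mathcal T$ be the set of $x$ for which some clique of size at least $m/4$ consists of vertices matching $x$.

\begin{lemma}\label{lem:target}
For a good instance and $\delta\in[0,1/3]$, we have $p_\delta(\mathcal T)\ge1-e^{-m/10}$.
\end{lemma}
\begin{proof}
Draw the clique $A$ according to its weight in Eq.~\ref{eq:mu}. Lemma~\ref{lem:conc} and Eq.~\ref{eq:zero} give $\E\,2^{-|A|}\le2(3/4)^m$. Hence
\[
\PP(|A|<m/4)\le2\left(2^{1/4}\cdot\tfrac34\right)^m\le2e^{-m/9}.
\]
Since $e^{2\delta}-1\le1$, the forward process flips each sign independently with probability less than $0.16$. By Hoeffding's inequality, some block has more than $L/4$ flips with probability at most $me^{-L/64}$. The two bounds sum to at most $e^{-m/10}$.
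\end{proof}

\subsection{Bounding the progress of the sampler}

Fix a deterministic $(K,Q)$-sampler in dimension $D$. In this subsection the instance is \emph{not} conditioned to be good. Given the graph, draws at different grid points are independent. We may therefore make the $S$ draws at a grid point when it is first queried. A round then has at most $QS$ draws, and their grid points are fixed before the round begins.

We keep a \emph{record}, processing the draws one at a time. A vertex is \emph{known} once it has appeared in a drawn core. Each draw has two stages.
\begin{enumerate}
\item Record the core $B$. This exposes its vertices as present and its pairs as joined.
\item For each newly known vertex $v$, and each known vertex $v'\notin B$ in another block, expose whether $v$ and $v'$ are joined. If they are, call the pair an \emph{accidental edge}.
\end{enumerate}
After stage 2, the exposed variables are exactly those of the known vertices and of the pairs among them. At most $N$ vertices ever become known. The answers, and hence the queries and the output, are functions of the record.

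\begin{lemma}\label{lem:harris}
After either stage, let $f$ be a nondecreasing function of the unexposed variables. Then $\E[f\mid\text{record}]$ is at most the expectation of $f$ under the original product law.
\end{lemma}
\begin{proof}
Given the graph, the probability of a record is the indicator that the exposed variables have their recorded values, times one factor $\omega(B)\zeta_B/\bar Z_\theta$ for each draw. The numerators are determined by the record, and each $\bar Z_\theta$ is nondecreasing in every variable of the graph. So the conditional law of the unexposed variables has a nonincreasing density with respect to the product law. Harris's inequality \cite{harris} states that a nondecreasing and a nonincreasing function of independent binary variables have nonpositive covariance. This gives the claim.
\end{proof}

\noindent
A \emph{known clique} is a clique of known vertices. Define
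\[
\Phi=\sum_{C\text{ known clique}}m^{|C|},\qquad\qquad\Psi=\log_m\Phi .
\]
Initially $\Psi=0$. Every known clique has size at most $\Psi$, and at most $m^{\Psi-j}$ of them have size $j$. The next lemma is the main estimate.

\begin{lemma}\label{lem:draw}
Condition on the record at the start of a round, and let $\Psi$ be its value at that time. Each core $B$ drawn in the round satisfies $\E\,e^{2(|B|-\Psi)_+}\le6m$.
\end{lemma}
\begin{proof}
Let $\theta$ be the grid point of the draw. In this proof, ``known'' refers to the start of the round. Put
\[
W=\sum_{C\text{ known clique}}\omega(C)\zeta_C,\qquad\qquad\lambda(C)=\frac{\omega(C)\zeta_C}{W}.
\]
The probability vector $\lambda$ is determined by the record. Split a known clique $C$ into its core $B'$ and tail $T$. By Lemma~\ref{lem:split}, $\omega(C)\zeta_C\le q^{|T|}\omega(B')\zeta_{B'}$. Here $B'$ is a clique and $T$ is a set of known vertices, so
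\begin{equation}\label{eq:W}
W\le(1+q)^N\bar Z_\theta\le e\bar Z_\theta .
\end{equation}

Consider a core $C\cup F$, where $C$ is a known clique of size $j$ and $F$ consists of $k\ge1$ unknown vertices. It has $a=jk+\binom k2$ pairs that meet $F$. By Lemma~\ref{lem:harris}, it is a clique with conditional probability at most $q^a\prod_{v\in F}\pi_v$. When it is a clique, Lemma~\ref{lem:split}(c) and Eq.~\ref{eq:W} give
\[
P_\theta(C\cup F)\le\min\Big\{1,\ e\,\lambda(C)\,q^{-a}\prod_{v\in F}u_v\Big\}.
\]
Take $\alpha=1/(kb)$ and use $\min\{1,z\}\le z^{1-\alpha}$. This yields
\[
\PP(B=C\cup F)\le e\,\lambda(C)^{1-\alpha}\,q^{\alpha a}\prod_{v\in F}\pi_vu_v^{1-\alpha}.
\]
Since $C\cup F$ is a core, every $v\in F$ has $u_v>\tau:=q^{j+k}$. Moreover $q^{\alpha a}\tau^{-\alpha k}=q^{-\alpha k(k+1)/2}\le e^k$. We sum over the $k$ blocks of $F$ and apply Lemma~\ref{lem:scale} in each:
\[
\sum_{F:\,|F|=k}\PP(B=C\cup F)
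\le e\,\lambda(C)^{1-\alpha}\,e^k\binom mk\Big(\frac{2kb}{J}\Big)^k
\le e\,\lambda(C)^{1-\alpha}\Big(\frac{2e^2mb}{J}\Big)^k
\le e\,\lambda(C)^{1-\alpha}e^{-3k}.
\]
Here we used $\binom mk\le(em/k)^k$ and $J=300mb\ge2e^5mb$.

Suppose now that $j+k>\Psi$. Then there are at most $m^k$ known cliques of size $j$. By H\"older's inequality and Eq.~\ref{eq:N},
\[
\sum_{|C|=j}\lambda(C)^{1-\alpha}\le m^{\alpha k}=m^{1/b}\le e .
\]
So $B$ has $j$ known and $k$ unknown vertices with probability at most $e^{2-3k}$. Finally $j\le\Psi$, so $|B|>\Psi$ implies $k\ge1$ and $|B|-\Psi\le k$. Therefore
\[
\E\,e^{2(|B|-\Psi)_+}\le1+\sum_{j=0}^{m-1}\sum_{k\ge1}e^{2-k}\le6m .\qedhere
\]
\end{proof}

\noindent
We next show that the cores drawn in one round cannot be assembled into a much larger clique.

\begin{lemma}\label{lem:round}
Let $\Psi$ and $\Psi'$ be the values at the start and end of a round. Given the record at the start, $\E\,e^{\Psi'-\Psi}\le N^2$.
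\end{lemma}
\begin{proof}
Let $B_1,B_2,\dots$ be the cores drawn in the round. Let $X$ be the number of accidental edges found in the round, and let $Y=\max_r(|B_r|-\Psi)_+$, with $Y=0$ if there are no draws. Lemma~\ref{lem:draw} gives $\E\,e^{2Y}\le6mQS$. Each draw examines at most $mN$ pairs in stage 2. Applying Lemma~\ref{lem:harris} after stage 1 of each draw in turn, and then Eq.~\ref{eq:N}, gives
\[
\E\,e^{4X}\le(1+e^4q)^{mNQS}\le\exp(e^4qN^2)\le2 .
\]

Choose one endpoint of each of these accidental edges, and call the resulting set $V$. Let $C$ be a clique that is known at the end of the round and disjoint from $V$. We claim that $C$ was known at the start of the round or is contained in some $B_r$. If it was not known at the start, let $r$ be the last draw at which some $v\in C$ became known. A vertex of $C\setminus B_r$ would form an accidental edge with $v$ at that draw, which is impossible because $C$ avoids $V$. So $C\subseteq B_r$.

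Every clique known at the end of the round is the union of such a $C$ and a subset of $V$. Since $(1+m)^{|B_r|}\le e\,m^{|B_r|}\le e\,m^Y\Phi$, we get
\[
\Phi'\le(1+m)^X\Big(\Phi+\sum_r(1+m)^{|B_r|}\Big)\le4QS\,m^{2X+Y}\,\Phi .
\]
Thus $\Psi'-\Psi\le\log(4QS)+2X+Y$. By Cauchy--Schwarz, $\E\,e^{\Psi'-\Psi}\le4QS\sqrt{12mQS}\le N^2$.
\end{proof}

\begin{lemma}\label{lem:single}
If the instance is conditioned to be good, the output of any $(K,Q)$-sampler lies in $\mathcal T$ with probability at most $e^{-m/10}$.
\end{lemma}
\begin{proof}
It suffices to treat deterministic samplers. First take the unconditioned instance. If the output lies in $\mathcal T$, then either the final value of $\Psi$ is at least $m/4$, or some unknown present vertex matches the output.

By Lemma~\ref{lem:round}, Markov's inequality and Eq.~\ref{eq:N}, the first event has probability at most $N^{2K}e^{-m/4}\le e^{-m/8}$. For the second, a Hamming ball of radius $L/4$ has at most $2^Le^{-L/8}$ points. By Lemma~\ref{lem:harris}, the second event has probability at most
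\[
m\sum_{R\le2J}2^Re^{-L/8}\le2m\,4^Je^{-3J}\le e^{-m/8}.
\]
By Lemma~\ref{lem:oracle}, conditioning at most doubles the total, and $4e^{-m/8}\le e^{-m/10}$.
\end{proof}

\subsection{Proving Theorem \ref{thm:main}}\label{sec:final}

Choose $C_1$ so that the hypothesis implies $d\ge D$, and let $n=\lfloor d/D\rfloor$. Draw $n$ independent instances, each conditioned to be good. Let $p_{data}$ be the product of their distributions and the uniform distribution on the remaining coordinates. The denoiser of a product acts separately on each factor, and equals $\theta_c$ on a uniform coordinate $c$. Concatenating the estimates therefore gives an $\hat M$ satisfying Assumption~\ref{as:score}, and Assumption~\ref{as:data} holds as well.

For $x\in\mathbb R^d$, let $\Sigma(x)$ be the number of copies in which the corresponding part of $x$ lies in the test set of that copy. The following product lemma is in the style of \cite{nrs}.

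\begin{lemma}\label{lem:product}
The output $x$ of any $(K,Q)$-sampler in dimension $d$ satisfies $\E\,e^{m\Sigma(x)/10}\le2^n$, where the expectation includes the instances.
\end{lemma}
\begin{proof}
We may assume that the sampler is deterministic. There are finitely many instances, a query matters only through its grid point, and an output matters only through its signs. So the maxima below are over finite sets.

For a single copy, let $f(x)=\exp(\frac m{10}\mathbf 1\{x\in\mathcal T\})$. For a transcript $\sigma$ of queries and answers, define
\[
U_0(\sigma)=\max_x\E[f(x)\mid\sigma],\qquad\qquad U_r(\sigma)=\max\E[U_{r-1}(\sigma')\mid\sigma].
\]
The second maximum is over the next batch of at most $Q$ queries, and $\sigma'$ is the extended transcript. Conditioning on $\sigma$ means conditioning on the instance giving the listed answers. The value $U_K(\emptyset)$ is attained by a $(K,Q)$-sampler, so $U_K(\emptyset)\le2$ by Lemma~\ref{lem:single}.

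A transcript of the $d$-dimensional sampler induces transcripts $\sigma_1,\dots,\sigma_n$ for the copies. It occurs exactly when each instance $i$ gives the answers in $\sigma_i$. Given the transcript, the instances are therefore independent, and instance $i$ is conditioned only on $\sigma_i$. It follows that the expectation of $\prod_iU_{K-r}(\sigma_i)$, evaluated after $r$ rounds, is nonincreasing in $r$. For the same reason, its value at $r=K$ is at least $\E\,e^{m\Sigma(x)/10}$. Its value at $r=0$ is at most $2^n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mathcal A=\{x:\Sigma(x)\ge n/2\}$. By Lemma~\ref{lem:product} and Markov's inequality, the average of $\hat p(\mathcal A)$ over the instances is at most $2^ne^{-mn/20}$. Fix good instances for which this bound holds.

Under $p_\delta$ the copies are independent, and each fails its test with probability at most $e^{-m/10}$ by Lemma~\ref{lem:target}. A union bound over the set of failing copies gives $p_\delta(\mathcal A^c)\le2^ne^{-mn/20}$. Therefore
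\[
1-\TV(p_\delta,\hat p)\le\hat p(\mathcal A)+p_\delta(\mathcal A^c)\le2^{n+1}e^{-mn/20}\le\tfrac12e^{-mn/40}.
\]
The Bretagnolle--Huber inequality \cite{bh} states that $1-\TV(P,P')\ge\frac12e^{-\KL{P}{P'}}$ for any two probability measures. So both KL divergences are at least $mn/40$. Finally,
\[
mn\ge\frac{md}{2D}=\frac d{2L}\gtrsim\frac{d}{K\ell^2}.\qedhere
\]
\end{proof}

\section{Proof of Corollary \ref{cor:minimax}}

We first recall the upper bound for Algorithm~\ref{alg:euler}. It is the stochastic localization argument of \cite{em,benton}, specialized to the cube.

\begin{lemma}\label{lem:euler}
Under Assumptions~\ref{as:score} and~\ref{as:data}, Algorithm~\ref{alg:euler} satisfies $\KL{p_\delta}{\hat p}\le\frac{\Gamma d}2\left(\frac1K+\eps^2\right)$ for every $\delta>0$.
\end{lemma}
\begin{proof}
Let $z(\gamma)=\gamma y+\mathsf B_\gamma$, where $\mathsf B$ is a Brownian motion independent of $y$. Then $e^{-\delta}z(\Gamma)/\Gamma\sim p_\delta$. In its own filtration, $z$ is a Brownian motion with drift $M_\gamma=M(\tanh z(\gamma))$, and $M_\gamma$ is a martingale with $\|M_\gamma\|^2\le d$. The algorithm replaces this drift on $[kh,(k+1)h]$ by $\hat M(\tanh z(kh))$. Both drifts are bounded. Girsanov's theorem, data processing and the orthogonality of martingale increments give
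\[
\KL{p_\delta}{\hat p}\le\frac12\sum_{k=0}^{K-1}\int_{kh}^{(k+1)h}\left(\E\|M_\gamma-M_{kh}\|^2+d\eps^2\right)\mathrm d\gamma
\le\frac h2\,\E\|M_\Gamma-M_0\|^2+\frac{\Gamma d\eps^2}2 .
\]
The claim follows from $\E\|M_\Gamma-M_0\|^2\le d$ and $h=\Gamma/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
In the first range $\ell\asymp\log d$, so Theorem~\ref{thm:main} and Lemma~\ref{lem:euler} give the two bounds.

For the second range we use \cite[Theorem 2.2]{wz}, which states the following. Fix $R>2\gamma>0$, and let the target be a distribution on $[-R,R]^d$ convolved with $\mathcal N(0,\gamma^2I_d)$. For large $d$, $0<\kappa\le0.1$ and $\sqrt d\le B\le d$, there is a sampler with $O(B\log^{39}(d/\kappa))$ score evaluations and KL error at most $\kappa^2/4+O(d\mathcal E^2/B)$. Here $\mathcal E^2=\sum_k(v_{k+1}-v_k)e_k^2$, the $v_k\ge\gamma^2$ form a prescribed fine geometric grid of variances, and $e_k$ is the $L^2$ error of the score of the data convolved with $\mathcal N(0,v_kI_d)$.

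Take $R=3$ and $\gamma^2=e^{2\delta}-1$, so that this target is $p_\delta$ up to scaling. Assumption~\ref{as:score} gives $e_k^2\le d\eps^2/v_k^2$, and hence $\mathcal E^2\lesssim d\eps^2\le d^{-3}$. The choice $B=\sqrt d$ and $\kappa=1/d$ gives error $O(d^{-2})$.
\end{proof}

\end{document}
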